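\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newtheorem*{remk}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\DeclareMathOperator{\Hol}{Hol}
\DeclareMathOperator{\graph}{graph}

\begin{document}
\title{The Exact H\"older Regularity of Implicit Dependence\\ on Self-Similar Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transformation matrix $A$ with at least two rows and two columns generates a self-similar copula $C_A$ with support $K_A$. Sumetkijakan showed that if $A$ splits into blocks, then $C_A$ is concentrated on the graph of an equation $f(x)=g(y)$ with $f$ and $g$ measure-preserving. We show that $K_A$ is the support of such a copula for every $A$, and we determine how regular $f$ and $g$ can be. Regularity is measured by the supremum of the H\"older exponents that are valid outside sets of arbitrarily small measure. The attainable pairs of exponents form an explicit region, given by the two marginal entropies of $A$ and the least mutual information compatible with its margins and zeros. One copula attains the whole region.

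Unless $A$ is a complete dependence matrix, this copula can be taken invertible, and $C_A$ itself is a mixture of invertible copulas that lie on disjoint graphs and all have support $K_A$. We find the optimal exponents for such mixtures as well.
\end{abstract}

\section{Introduction}

A copula expresses \emph{implicit dependence} if it gives full mass to the graph of an equation $f(x)=g(y)$, where $f$ and $g$ preserve Lebesgue measure on $[0,1]$. The basic examples are the \emph{factorizable} copulas $C_{ef}*C_{ge}$, which include the complete dependence copulas; see \cite{CS,PSS,YSSS} for recent work on this class. Sumetkijakan \cite{Sum} characterized the copulas carried by such graphs and applied the characterization to the self-similar copulas $C_A$ of Fredricks, Nelsen and Rodr\'iguez-Lallena \cite{FNR}. If the matrix $A$ splits into two or more blocks, then $C_A$ lies on such a graph. If moreover all blocks have rank one, then $C_A$ is factorizable.

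For the copula $C_A$ itself, the block condition cannot be weakened. When it fails, Witsenhausen's tensorization theorem \cite{Wit} shows that $C_A$ has maximal correlation less than $1$, so its two coordinates have no non-constant function in common. But the support $K_A$ of $C_A$ usually carries many other copulas. This leaves two questions. Which of the sets $K_A$ are supports of factorizable copulas? And how much regularity of $f$ and $g$ does the geometry of $K_A$ allow?

We answer both for all transformation matrices with at least two rows and two columns. Every $K_A$ is the support of a factorizable copula. To describe the regularity, let $h_1$ and $h_2$ be the entropies of the column sums and the row sums of $A$, and suppose that $h_1\le h_2$. Let $c$ be the least mutual information of a nonnegative matrix that has the same margins as $A$ and vanishes wherever $A$ does. We measure regularity by the H\"older exponent in the sense of Lusin, that is, by the supremum of the exponents valid outside sets of arbitrarily small measure. Then, for $\alpha,\beta\in(0,1]$, some copula on $K_A$ satisfies an equation $f(x)=g(y)$ with exponents at least $\alpha$ and $\beta$ if and only if
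\[
 \frac{h_1-c}{\alpha h_1}+\frac{c}{\beta h_2}\ \ge\ 1 .
\]
Necessity holds even if the equation is satisfied only with positive probability. Sufficiency is witnessed by a single copula with support exactly $K_A$ (Theorem~\ref{thm:main}). In particular, both exponents can equal $1$ precisely when $h_1=h_2$ or $K_A$ is the whole square.

Suppose in addition that $A$ is not a complete dependence matrix. Then the optimal copula can be taken invertible. In fact we split $C_A$ into invertible copulas that lie on disjoint graphs and have support $K_A$. The best exponents for such a splitting obey the same inequality, with the mutual information of $A$ in place of $c$ (Theorem~\ref{thm:split}).

The closest earlier result is the thickening theorem of Gurel-Gurevich and Peled \cite{GP}: ones can be added deterministically to an i.i.d.\ sequence of bits so as to produce an i.i.d.\ sequence of any larger density less than $1$. In our terms, certain sets $K_A$ with $A$ of size $2\times2$ carry a complete dependence copula, and those authors note that their method extends to some other product relations. Their theorem asserts neither invertibility nor a rate. Ours gives an invertible thickening together with the optimal number of input digits per output digit (Example~\ref{exam:thick}). Shift-equivariant monotone maps were constructed in \cite{Ball,QS,Soo}; there the entropy cannot increase, and invertibility forces $h_1=h_2$. Among copulas, invertible ones with self-similar support are obtained from permutation matrices in \cite{FT}, and invertible ones with full support are known to be topologically typical \cite{DT}.

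Splitting into disjoint graphs of bijections goes back to Sudakov \cite{Sud}, who treated absolutely continuous doubly stochastic measures. Some hypothesis is needed for singular ones. Losert \cite{Los} found an extreme copula that does not lie on countably many graphs, and Kun \cite{Kun} refuted the conjecture of \cite{GP} that atomless conditional distributions suffice for a deterministic coupling to exist.

Our construction borrows two ideas. One is to extract from a block of $x$-digits a message that is nearly independent of the $y$-digits, and then to correct it so that the independence is exact. This is the extractor and corrector of \cite{GP}, which we use at the optimal rate provided by privacy amplification \cite{BBCM}. The other is to choose the message as a conditional quantile of what is still unknown, as in the feedback schemes of Horstein \cite{Hor} and Shayevitz and Feder \cite{SF}. We run such a scheme in both directions at once, keeping both margins exact.

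Section~\ref{sec:background} fixes notation. Section~\ref{sec:holder} proves the restriction on the exponents and reduces their attainment to a statement about digits. Section~\ref{sec:construction} contains the construction. The main theorems and two examples are in Section~\ref{sec:main}.

\section{Background on copulas and transformation matrices}\label{sec:background}

Lebesgue measure is denoted by $\lambda$, the identity map of $[0,1]$ by $e$, and logarithms are to base $2$. All functions are Borel. A copula $D$ is identified with its doubly stochastic measure $\mu_D$, and its \emph{support} is the topological support of $\mu_D$. For measure-preserving $f,g\colon[0,1]\to[0,1]$, the copula $C_{fg}$ is the distribution of $(f(U),g(U))$ with $U$ uniform. The Markov product \cite{DNO} $C_{ef}*C_{ge}$ gives full mass to
\[\graph\{f=g\}=\{(x,y)\colon f(x)=g(y)\};\]
see \cite[Section 4]{Sum}. Bijections are always understood up to null sets. If $g$ is a bijection, then $C_{ef}*C_{ge}=C_{e,\,g^{-1}\circ f}$. The \emph{invertible} copulas are the $C_{e\phi}$ with $\phi$ a measure-preserving bijection.

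Throughout, $A=[a_{ij}]_{k\times\ell}$ is a \emph{transformation matrix} with $k,\ell\ge2$. Thus its entries are nonnegative with sum $1$, and the column sums $p_i=\sum_j a_{ij}$ and row sums $q_j=\sum_i a_{ij}$ are positive. As in \cite{FNR}, $i$ counts columns from the left and $j$ counts rows from the bottom. Put $E=\{(i,j)\colon a_{ij}>0\}$.

Divide $[0,1]$ into consecutive intervals of lengths $p_1,\dots,p_k$, divide each of them in the same proportions, and so on. Every $x$ outside a countable set receives a unique sequence of \emph{digits} $x_1,x_2,\dots$, and under $\lambda$ these are independent with law $p$. We write $x|_n=(x_1,\dots,x_n)$, and $[x|_n]$ for the corresponding closed interval, whose length is $p(x|_n)=p_{x_1}\cdots p_{x_n}$. The second coordinate $y$ is expanded in the same way using $q$.

The \emph{self-similar copula} $C_A$ is the copula under which the pairs $(x_n,y_n)$ are independent with law $A$. Its support $K_A$ is the set of points that have expansions with $(x_n,y_n)\in E$ for all $n$. Hence a copula has support contained in $K_A$ if and only if almost surely all its digit pairs lie in $E$. The support equals $K_A$ if, in addition, every finite word over $E$ has positive probability.

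Define $h_1=-\sum_ip_i\log p_i$, $h_2=-\sum_jq_j\log q_j$ and
\[
 \iota_A(i,j)=\log\frac{a_{ij}}{p_iq_j}\quad\text{on }E,\qquad
 \MI(A)=\sum_{E}a_{ij}\,\iota_A(i,j).
\]
The numbers $\kappa_1=h_1-\MI(A)$ and $\kappa_2=h_2-\MI(A)$ are the conditional entropies of $x_1$ given $y_1$ and of $y_1$ given $x_1$ under $C_A$. We have $\kappa_1=0$ if and only if every row has a single nonzero entry, and $\kappa_2=0$ if and only if every column has. In these two cases $A$ is a \emph{complete dependence matrix}. Otherwise we call $A$ \emph{nondegenerate}.

\begin{defn}
A copula $D$ is \emph{$A$-typical} if its support is contained in $K_A$ and $\frac1n\sum_{s\le n}\iota_A(x_s,y_s)\to\MI(A)$ for $\mu_D$-almost every $(x,y)$.
\end{defn}

By the law of large numbers $C_A$ is $A$-typical, and hence so is almost every component in any representation of $C_A$ as a mixture of copulas. The next lemma rests on the classical product form of entropy maximizers \cite{Csi}.

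\begin{lem}\label{lem:star}
Among the nonnegative matrices with margins $p,q$ that vanish off $E$, there is a unique minimizer $A_*$ of $\MI$. It is positive on $E$, so $K_{A_*}=K_A$. Every copula with support contained in $K_A$ is $A_*$-typical.
\end{lem}
\begin{proof}
We are minimizing the strictly convex function $\sum b_{ij}\log b_{ij}$ on a polytope. If the minimizer vanished somewhere on $E$, the derivative in the direction of $A$ would be $-\infty$. So it is positive on $E$, and Lagrange multipliers give $\iota_{A_*}(i,j)=u_i+v_j$ on $E$ for some numbers $u_i,v_j$. Under any copula, each of the two digit sequences is i.i.d. If the support is contained in $K_A$, the averages of $\iota_{A_*}(x_s,y_s)$ therefore tend almost surely to $\sum p_iu_i+\sum q_jv_j=\MI(A_*)$.
\end{proof}

Note that $\MI(A_*)=0$ if and only if $A$ has no zero entry.

If $V$ takes finitely many values, $\PP(V\mid W)$ denotes the conditional probability, given $W$, of the value that $V$ actually takes; $\PP(V)$ has the analogous meaning. If $\pi(\cdot\mid w)$ is any probability vector depending measurably on $w$, then $\pi(V\mid W)/\PP(V\mid W)$ has expectation at most $1$. So by Markov's inequality
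\begin{equation}\label{eq:LR}
 \PP\big\{\pi(V\mid W)>L\,\PP(V\mid W)\big\}\le 1/L\qquad(L>0).
\end{equation}

\section{H\"older exponents of implicit equations}\label{sec:holder}

\begin{defn}
The \emph{H\"older exponent} $\Hol(f)$ of $f\colon[0,1]\to[0,1]$ is the supremum of those $\alpha\ge0$ for which almost all of $[0,1]$ is covered by countably many Borel sets on each of which $f$ is $\alpha$-H\"older.
\end{defn}

Equivalently, $f$ is required to be $\alpha$-H\"older on compact sets of measure arbitrarily close to $1$. An upper bound on $\Hol(f)$ also bounds the ordinary H\"older exponent. If $f$ is measure-preserving then $\Hol(f)\le1$. Indeed, a set on which $f$ is $\alpha$-H\"older with $\alpha>1$ has a null image, and so is itself null.

\begin{remk}
Exceptional sets cannot be avoided in this problem. If $A$ is nondegenerate, almost every vertical section of $K_A$ is uncountable. So a map $\phi$ for which $C_{e\phi}$ has support $K_A$ is discontinuous at almost every point. Note also that $\Hol(f)$ is a supremum; we make no claim about the H\"older condition at the exponent $\Hol(f)$ itself.
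\end{remk}

\begin{defn}
For $0\le c\le\min(h_1,h_2)$, let $\Reg(c)$ be the set of $(\alpha,\beta)\in(0,1]^2$ such that
\begin{equation}\label{eq:region}
 \frac{h_1-c}{\alpha h_1}+\frac{c}{\beta h_2}\ge1
 \qquad\text{and}\qquad
 \frac{c}{\alpha h_1}+\frac{h_2-c}{\beta h_2}\ge1 .
\end{equation}
\end{defn}

If $h_1\le h_2$, the second inequality holds automatically. We begin with the obstruction.

\begin{prop}\label{prop:lower}
Let $D$ be an $A$-typical copula, and let $f,g$ be measure-preserving with $\Hol(f)\ge\alpha>0$ and $\Hol(g)\ge\beta>0$. If $\mu_D(\graph\{f=g\})>0$, then $(\alpha,\beta)\in\Reg(\MI(A))$.
\end{prop}
\begin{proof}
Put $c=\MI(A)$. We know that $\alpha,\beta\le1$, and by symmetry it is enough to prove the first inequality in \eqref{eq:region}. As this is a closed condition, we may decrease $\alpha$ and $\beta$ slightly. There are then Borel sets $P$ and $Q$ such that $f$ is $\alpha$-H\"older on $P$, $g$ is $\beta$-H\"older on $Q$, and
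\[\Gamma=(P\times Q)\cap\graph\{f=g\}\]
has positive $\mu_D$-measure. With $u=1/(\alpha h_1)$ and $v=1/(\beta h_2)$, the inequality to be proved reads
\begin{equation}\label{eq:uv}
 uh_1-(u-v)c\ge1 .
\end{equation}
It follows from $\alpha\le1$ if $u\le v$, so assume $u>v$.

By the law of large numbers, the martingale convergence theorem and Egorov's theorem, we can shrink $\Gamma$, keeping its measure positive, so that its points have unique expansions with all digit pairs in $E$ and, uniformly on $\Gamma$,
\begin{gather*}
 \tfrac1n\log p(x|_n)\to-h_1,\qquad \tfrac1n\log q(y|_n)\to-h_2,\\
 \tfrac1n\sum_{s\le n}\iota_A(x_s,y_s)\to c,\qquad \frac{\lambda(P\cap[x|_n])}{p(x|_n)}\to1 .
\end{gather*}
Let $r\to\infty$, and put $m=\lceil ur\rceil$, $n=\lceil vr\rceil$ and $\Gamma_m=\{(x|_m,y|_m)\colon(x,y)\in\Gamma\}$. Consider the probability measure on pairs of words of length $m$ given by
\[
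 \nu(x|_m,y|_m)=p(x|_m)\,q(y|_n)\prod_{s=n+1}^m\frac{a_{x_sy_s}}{p_{x_s}} .
\]

We claim that $\nu(\Gamma_m)\le2^{-r+o(r)}$. Fix a word $w$ of length $n$ that occurs as $y|_n$ in $\Gamma$, and a point $y'\in Q\cap[w]$. If $(x,y)\in\Gamma$, $y|_n=w$ and $x'\in P\cap[x|_m]$, then
\[
 |f(x')-g(y')|\le|f(x')-f(x)|+|g(y)-g(y')|
 =O\big(p(x|_m)^\alpha+q(w)^\beta\big)\le2^{-r+o(r)} .
\]
So $f$ maps all these sets $P\cap[x|_m]$ into one interval of length $2^{-r+o(r)}$. Since $f$ is measure-preserving, their total measure is at most $2^{-r+o(r)}$. For large $r$ each of them fills at least half of $[x|_m]$. Hence the sum of $p(x|_m)$ over the words $x|_m$ that occur in $\Gamma$ together with $w$ is at most $2^{-r+o(r)}$, uniformly in $w$. Summing $\nu$ first over $y_{n+1},\dots,y_m$, then over $x|_m$ and finally over $w$ proves the claim.

On the other hand, uniformly on $\Gamma_m$,
\[
 \log\frac{q(y|_m)}{\nu(x|_m,y|_m)}=-\log p(x|_m)-\sum_{s=n+1}^m\iota_A(x_s,y_s)=mh_1-(m-n)c+o(r).
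\]
Since $\mu_D([x|_m]\times[y|_m])\le q(y|_m)$, we obtain
\[
 0<\mu_D(\Gamma)\le\sum_{\Gamma_m}q(y|_m)\le2^{\,r(uh_1-(u-v)c-1)+o(r)},
\]
which forces \eqref{eq:uv}.
\end{proof}

In the other direction, regularity will come from predicting the digits of one coordinate from those of the other.

\begin{defn}
A sequence $(W_n)$ of finite-valued random variables can be \emph{read from $X$ with delay $d>0$} if there are functions $\psi_n$ such that, almost surely, $W_n=\psi_n(X|_{\lceil dn\rceil})$ for all large $n$. Reading from $Y$ is defined in the same way.
\end{defn}

\begin{lem}\label{lem:holder}
Let $X$ be uniform and let $(W_n)$ be read from $X$ with delay $d$. Suppose that $r>0$ and that intervals $J_n(w)$ are given such that, almost surely, $f(X)\in J_n(W_n)$ for all $n$ and $\lambda(J_n(W_n))\le2^{-rn+o(n)}$. Then $\Hol(f)\ge r/(dh_1)$. The same holds for $Y$, with $h_2$ in place of $h_1$.
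\end{lem}
\begin{proof}
Write $m=\lceil dn\rceil$ and fix $\varepsilon\in(0,r)$. The probability that $X$ is within $m^{-2}p(X|_m)$ of an endpoint of $[X|_m]$ is at most $2m^{-2}$. By the Borel--Cantelli lemma and the law of large numbers, almost every $x$ therefore has an index $n_0$ such that, for all $n\ge n_0$,
\begin{itemize}
\item $x$ is at distance more than $2^{-(dh_1+\varepsilon)n}$ from the endpoints of $[x|_m]$;
\item $f(x)$ lies in $J_n(\psi_n(x|_m))$, and this interval has length at most $2^{-(r-\varepsilon)n}$.
\end{itemize}
If $x$ and $x'$ have the same index $n_0$ and $|x-x'|\le2^{-(dh_1+\varepsilon)n}$ with $n\ge n_0$, then $x|_m=x'|_m$, and so $|f(x)-f(x')|\le2^{-(r-\varepsilon)n}$. Thus $f$ is H\"older of order $(r-\varepsilon)/(dh_1+\varepsilon)$ on the set of points with a given index. Let $\varepsilon\to0$.
\end{proof}

\begin{prop}\label{prop:factor}
Let $A$ be nondegenerate with $h_1\le h_2$, and let $(X,Y)$ have an $A$-typical copula $D$. Suppose that
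\begin{equation}\label{eq:delays}
\begin{aligned}
 &(Y|_n)\text{ can be read from $X$ with every delay }d>\kappa_2/\kappa_1,\text{ and}\\
 &(X|_n)\text{ can be read from $Y$ with every delay }d>1 .
\end{aligned}
\end{equation}
Then $D$ is invertible. For every $(\alpha,\beta)\in\Reg(\MI(A))$ there are measure-preserving bijections $f,g$ with $D=C_{ef}*C_{ge}$, $\Hol(f)\ge\alpha$ and $\Hol(g)\ge\beta$.
\end{prop}
\begin{proof}
By \eqref{eq:delays}, each of $X$ and $Y$ is almost surely a function of the other, so $D$ is invertible. Put
\[c=\MI(A),\qquad r=\max(h_1,\beta h_2),\qquad \theta=\frac{r-c}{\kappa_2}\in\Big[\frac{\kappa_1}{\kappa_2},1\Big],\]
and let $W_n=(X|_n,Y|_m)$, where $m=\lfloor\theta n\rfloor$. The formula
\[
 \pi(x|_n,y|_n)=\PP\{W_n=(x|_n,y|_m)\}\prod_{s=m+1}^n\frac{a_{x_sy_s}}{p_{x_s}}
\]
defines a probability vector. By \eqref{eq:LR} and the Borel--Cantelli lemma, almost surely $\pi(X|_n,Y|_n)\le n^2\,\PP(X|_n,Y|_n)\le n^2q(Y|_n)$ for all large $n$. Since $D$ is $A$-typical and $\theta h_2+(1-\theta)c=r$, this gives
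\begin{equation}\label{eq:Wn}
 \log\PP(W_n)\le2\log n+\log q(Y|_m)-\sum_{s=m+1}^n\iota_A(X_s,Y_s)=-rn+o(n).
\end{equation}

Each $W_n$ determines $W_{n-1}$. So we can successively subdivide $[0,1]$ into nested closed intervals $J_n(w)$ of lengths $\PP\{W_n=w\}\le(\max_ip_i)^n$. The unique point $W$ of $\bigcap_nJ_n(W_n)$ is uniformly distributed. Unless it is one of countably many endpoints, it determines every $W_n$, and hence $X$ and $Y$. Consequently $W=f(X)=g(Y)$ for measure-preserving bijections $f$ and $g$, and $D=C_{e,\,g^{-1}\circ f}=C_{ef}*C_{ge}$.

By \eqref{eq:delays}, $(W_n)$ can be read from $Y$ with every delay greater than $1$. It can be read from $X$ with every delay greater than $\theta\kappa_2/\kappa_1=(r-c)/\kappa_1$, a number which is at least $1$. Lemma~\ref{lem:holder} and \eqref{eq:Wn} now yield
\[
 \Hol(g)\ge\frac r{h_2}\ge\beta\qquad\text{and}\qquad\Hol(f)\ge\frac{r\kappa_1}{(r-c)h_1}.
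\]
If $r=h_1$, the last fraction equals $1$. If $r=\beta h_2$, it is at least $\alpha$ by the first inequality in \eqref{eq:region}.
\end{proof}

\section{Invertible copulas with fractal support}\label{sec:construction}

In this section $A$ is nondegenerate and $h_1\le h_2$, so that $0<\kappa_1\le\kappa_2$. Our aim is to split $C_A$ into copulas that satisfy \eqref{eq:delays}. We generate the digits in blocks, and each block carries a message about the earlier ones.

\begin{defn}
Let $(\xi,\eta)$ be a pair of words of length $t$ with law $A^{\otimes t}$ on $E^t$. A \emph{marking with $N$ values} is a random variable $M$, uniform on $\Z_N=\{0,\dots,N-1\}$, such that $(M,\xi,\eta)$ takes every value in $\Z_N\times E^t$ with positive probability.
\end{defn}

\begin{lem}\label{lem:marking}
For every $t\ge1$ there are markings of the following three types.
\begin{enumerate}
\item $N=\lceil2^{\kappa_1t-2t^{2/3}}\rceil$, $M$ is independent of $\eta$, and $M$ equals a function of $\xi$ with probability $1-O(t^{-2})$.
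\item $N=\lceil2^{\kappa_2t-2t^{2/3}}\rceil$, $M$ is independent of $\xi$, and $M$ equals a function of $\eta$ with probability $1-O(t^{-2})$.
\item $N=t$, $M$ is independent of $\xi$ and is independent of $\eta$, and $M$ equals a function of $(\xi,\eta)$ with probability $1-O(t^{-2})$.
\end{enumerate}
\end{lem}
\begin{proof}
We may ignore the positivity requirement. It is achieved at the end by replacing $M$, with probability $t^{-2}$, by an independent uniform variable.

\textit{Types 1 and 2.} By symmetry we treat type 1. Write $P(x\mid y)$ for the conditional law of $\xi$ given $\eta=y$. Put $\delta=2^{-\kappa_1t+t^{2/3}}$ and $G=\{(x,y)\colon P(x\mid y)\le\delta\}$. The variable $-\log P(\xi\mid\eta)$ is a sum of $t$ bounded i.i.d.\ terms with mean $\kappa_1$. By Hoeffding's inequality, $\PP\{(\xi,\eta)\notin G\}=O(t^{-2})$.

Let $\chi$ be a random function from words to $\Z_N$, with independent uniform values. For fixed $y$ and $m$, the sum
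\[\sum_{x\colon(x,y)\in G}P(x\mid y)\big(\mathbf 1_{\{\chi(x)=m\}}-1/N\big)\]
has mean $0$ and variance at most $\delta/N$. Hence some fixed function $\chi$ satisfies
\[
 \sum_yq(y)\sum_m\Big|\PP\{\chi(\xi)=m\mid\eta=y\}-\frac1N\Big|\le\sqrt{N\delta}+2\,\PP\{(\xi,\eta)\notin G\}=O(t^{-2}).
\]
Conditionally on each value of $\eta$, couple $\chi(\xi)$ maximally with a uniform variable $M$.

\textit{Type 3.} Consider the laws $\gamma$ on $\Z_t\times E^t$ under which $(\xi,\eta)$ has law $A^{\otimes t}$ and $M$ is uniform, independent of $\xi$ and independent of $\eta$. They form a nonempty polytope. Let $\gamma$ be an extreme point. For $m\ne m'$, regard the pairs $(x,y)$ with $\gamma(m,x,y)>0$ and $\gamma(m',x,y)>0$ as the edges of a bipartite graph. This graph is a forest. Otherwise we could add $\pm\varepsilon$ alternately along a cycle to $\gamma(m,\cdot)$ and subtract the same from $\gamma(m',\cdot)$, for either sign of a small $\varepsilon$, contradicting extremality.

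Root each tree of the forest. Every edge joins a vertex to its parent, so the edge set lies in a union $\{y=\psi(x)\}\cup\{x=\psi'(y)\}$. Its $A^{\otimes t}$-measure is therefore at most $\rho^t+\rho'^{\,t}$, where $\rho=\sum_i\max_ja_{ij}$ and $\rho'=\sum_j\max_ia_{ij}$. Both numbers are less than $1$, because $A$ is nondegenerate. Outside an event of probability at most $t^2(\rho^t+\rho'^{\,t})$, the pair $(\xi,\eta)$ is thus compatible with only one value of $M$.
\end{proof}

The messages will be conditional quantiles. Let $V$ be a random word with finitely many values and let $W$ be finite-valued. For each value $w$, divide $[0,1)$ into half-open intervals $J(v\mid w)$ of lengths $\PP\{V=v\mid W=w\}$, arranged in the lexicographic order of $v$. A \emph{quantile of $V$ given $W$} is a point $U$ chosen uniformly in $J(V\mid W)$, using fresh randomness. It is uniform on $[0,1)$ and independent of $W$. If $V'$ is a prefix of $V$ of fixed length, the intervals of all words that begin with $v'$ combine into one interval $J(v'\mid w)$, of length $\PP\{V'=v'\mid W=w\}$. Given $V'$ and $W$, the point $U$ is uniform on $J(V'\mid W)$.

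We now describe the construction. A time $t\ge1$ has \emph{type 3} if it is a power of $2$. It has \emph{type 2} if it is not a power of $2$ and equals $\lfloor j^{6/5}\rfloor$ for an integer $j$. All other times have \emph{type 1}. Thus there are $T^{5/6}+O(\log T)$ times of type 2 up to $T$, and the times of type 1 have density one. Fix for each $t$ a marking of length $t$ and of the type of $t$, and let $N_t$ be its number of values.

At time $t$ we produce a block $(\xi_t,\eta_t)\in E^t$ and a \emph{key} $S_t$. Write $\bX_t=\xi_1\cdots\xi_t$, $\bY_t=\eta_1\cdots\eta_t$ and $\bS_t=(S_1,\dots,S_t)$. The words $\bX_t$ and $\bY_t$ have length $n_t=t(t+1)/2$. Step $t$ has three parts, each using fresh randomness.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item Let $U_t$ be a quantile
\[
\begin{array}{ll}
\text{of $\bY_{t-1}$ given $(\bX_{t-1},\bS_{t-1})$,}&\text{if $t$ has type 1;}\\
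\text{of $\bX_{t-1}$ given $(\bY_{t-1},\bS_{t-1})$,}&\text{if $t$ has type 2;}\\
\text{of $\bS_{t-1}$ given $(\bX_{t-1},\bY_{t-1})$,}&\text{if $t$ has type 3.}
\end{array}
\]
\item For types 1 and 2, choose $S_t$ uniformly in $\Z_{N_t}$. For type 3, let $S_t=0$. Put $M_t=\lfloor N_tU_t\rfloor+S_t\pmod{N_t}$.
\item Draw $(\xi_t,\eta_t)$ from the conditional law of $(\xi,\eta)$ given that the marking equals $M_t$.
\end{enumerate}
Let $X$ and $Y$ be the points of $[0,1]$ with digit sequences $\xi_1\xi_2\cdots$ and $\eta_1\eta_2\cdots$, and let $S=(S_t)_{t\ge1}$. The keys after time $t$ are independent of the first $t$ steps. So for events that concern those steps, conditioning on $S$ is the same as conditioning on $\bS_t$.

\begin{lem}\label{lem:margins}
The pair $(X,Y)$ has copula $C_A$. Its conditional law given $S=z$ is a copula $D_z$ with support $K_A$.
\end{lem}
\begin{proof}
The message $M_t$ is uniform and independent of $(\bX_{t-1},\bY_{t-1})$. For types 1 and 2 this is due to $S_t$, and for type 3 it is due to $U_t$. Hence $(M_t,\xi_t,\eta_t)$ has the law chosen in Lemma~\ref{lem:marking} and is independent of the earlier blocks. This proves the first assertion.

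Next, $\xi_t$ is independent of $(\bX_{t-1},\bS_t)$. For type 1 this holds because $U_t$, and therefore $M_t$, is uniform and independent of $(\bX_{t-1},\bS_t)$. For types 2 and 3 it holds because the conditional law of $\xi$ does not depend on the value of the marking. By induction $\bX_t$ is independent of $\bS_t$, so $X$ is independent of $S$. In the same way, $Y$ is independent of $S$. Thus $D_z$ is a copula. By the positivity of the markings, every word in $E^{n_t}$ has positive probability given any value of $\bS_t$.
\end{proof}

For $1\le s\le t$, the following quantities measure how much is still unknown at time $t$ about the first $s$ blocks:
\[
 B(s,t)=-\log\PP(\bY_s\mid\bX_t,S),\qquad B'(s,t)=-\log\PP(\bX_s\mid\bY_t,S).
\]

\begin{lem}\label{lem:step}
There are functions $\psi_{s,t}$ such that, almost surely, the following hold for all large $t$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
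\item $B(s,t')\le B(s,t)+4\log t$ whenever $s\le t\le t'\le2t$.
\item $B(t,t)\le B(t-1,t)+\kappa_2t+2t^{2/3}$.
\item If $t$ has type 1 and $s<t$, then
\[B(s,t)\le\max\big(B(s,t-1)-\kappa_1t+2t^{2/3},\ 2\log t\big)+4\log t.\]
\item If $t$ has type 1, $s<t$ and $B(s,t-1)\le\kappa_1t/2$, then $\bY_s=\psi_{s,t}(\bX_t,S)$.
\end{enumerate}
The same statements hold for $B'$ and times of type 2, with the roles of $X,Y$ and of $\kappa_1,\kappa_2$ exchanged.
\end{lem}
\begin{proof}
All exceptional events below have probabilities summable in $t$, so the Borel--Cantelli lemma applies. The argument is symmetric in the two coordinates.

(a) Use \eqref{eq:LR} with $V=\bY_s$, $W=(\bX_{t'},S)$ and $L=t^4$, taking for $\pi$ the conditional law of $\bY_s$ given $(\bX_t,S)$. There are at most $t(t+1)$ pairs $(s,t')$.

(b) The difference $B(t,t)-B(t-1,t)$ equals $-\log\PP(\eta_t\mid\bY_{t-1},\bX_t,S)$. By \eqref{eq:LR} it is eventually at most $-\log\PP(\eta_t\mid\xi_t)+2\log t$. By Hoeffding's inequality, $-\log\PP(\eta_t\mid\xi_t)$ is eventually at most $\kappa_2t+t^{2/3}$.

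(c) Let $\Lambda$ be the cell $[j/N_t,(j+1)/N_t)$ that contains $U_t$. It is determined by $M_t$ and $S_t$. By Lemma~\ref{lem:marking} there is a cell $\widehat\Lambda$, depending only on $(\xi_t,S_t)$, that equals $\Lambda$ with probability $1-O(t^{-2})$. For $s<t$, the interval $J_s=J(\bY_s\mid\bX_{t-1},\bS_{t-1})$ contains $U_t$ and has length $2^{-B(s,t-1)}$. Almost surely, for all large $t$ of type 1,
\begin{itemize}
\item $\widehat\Lambda=\Lambda$;
\item $U_t$ is at distance at least $t^{-2}/N_t$ from the endpoints of $\Lambda$;
\item for every $s<t$, $U_t$ is at distance at least $t^{-3}\lambda(J_s)$ from the endpoints of $J_s$.
\end{itemize}
Either $J_s\subseteq\Lambda$, or $J_s$ reaches from $U_t$ to an endpoint of $\Lambda$. Therefore
\[N_t\,\lambda(J_s\cap\widehat\Lambda)\ge\min\big(N_t\,2^{-B(s,t-1)},\ t^{-2}\big).\]
Now $\pi(y)=N_t\,\lambda\big(J(y\mid\bX_{t-1},\bS_{t-1})\cap\widehat\Lambda\big)$ is a probability vector in $y$ that depends only on $(\bX_t,S)$. Apply \eqref{eq:LR} to $V=\bY_s$ with $L=t^4$, for every $s<t$. Since $\log N_t\ge\kappa_1t-2t^{2/3}$, we obtain (c).

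(d) Let $\psi_{s,t}(\bX_t,S)$ be the word $y$ of length $n_s$ whose interval $J(y\mid\bX_{t-1},\bS_{t-1})$ contains the midpoint of $\widehat\Lambda$. If $B(s,t-1)\le\kappa_1t/2$ and $t$ is large, then $t^{-3}\lambda(J_s)>1/N_t$. By the first and third properties above, $\widehat\Lambda=\Lambda\subseteq J_s$, so this word is $\bY_s$.
\end{proof}

The next lemma is what allows the two directions to be optimal simultaneously. Almost all blocks send information about $Y$, yet the uncertainty about $X$ remains small, because the difference of the two uncertainties is fixed by the margins.

\begin{lem}\label{lem:backlog}
Almost surely, $B'(t,t)=O(t^{5/3})$ and $B(t,t)=(\kappa_2-\kappa_1)n_t+O(t^{5/3})$.
\end{lem}
\begin{proof}
Implied constants may be random. Since each of $X$ and $Y$ is independent of $S$,
\[\Delta_t:=B(t,t)-B'(t,t)=\log p(\bX_t)-\log q(\bY_t).\]
Hoeffding's inequality and the identity $h_2-h_1=\kappa_2-\kappa_1$ give, almost surely,
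\begin{equation}\label{eq:Delta}
 \Delta_t-\Delta_{t-1}=(\kappa_2-\kappa_1)t+O(t^{2/3}),\qquad\Delta_t=(\kappa_2-\kappa_1)n_t+O(t^{5/3}).
\end{equation}
It remains to bound $b_t=B'(t,t)\ge0$. If $t$ has type 2, parts (b) and (c) of Lemma~\ref{lem:step} for $B'$ give
\[
 b_t\le\max(b_{t-1}-\kappa_2t,\,0)+\kappa_1t+O(t^{2/3})\le\max(b_{t-1},\,\kappa_1t)+O(t^{2/3}).
\]
If $t$ has type 1, the same parts for $B$, together with \eqref{eq:Delta}, give
\begin{align*}
 b_t=B(t,t)-\Delta_t&\le\max(b_{t-1}+\Delta_{t-1}-\kappa_1t,\,0)+\kappa_2t-\Delta_t+O(t^{2/3})\\
 &=\max(b_{t-1},\,\kappa_1t-\Delta_{t-1})+O(t^{2/3}).
\end{align*}
Here $\kappa_1t-\Delta_{t-1}\le O(t^{5/3})$, because $\kappa_2\ge\kappa_1$. If $t$ has type 3, parts (a) and (b) give $b_t\le b_{t-1}+O(t)$.

In all cases $b_t\le\max(b_{t-1},Ct^{5/3})+\varepsilon_t$, where $\varepsilon_t\ge0$ is $O(t)$ at the powers of $2$ and $O(t^{2/3})$ elsewhere. As $\sum_{r\le t}\varepsilon_r=O(t^{5/3})$, induction gives $b_t=O(t^{5/3})$.
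\end{proof}

\begin{prop}\label{prop:read}
For almost every $z$, the copula $D_z$ is $A$-typical and satisfies \eqref{eq:delays}. Moreover, $S$ is almost surely a function of $(X,Y)$.
\end{prop}
\begin{proof}
Typicality follows from Lemma~\ref{lem:margins}. We work on the event of probability one on which Lemmas~\ref{lem:step} and~\ref{lem:backlog} hold, and we take $s$ large.

Let $t<t'$ be consecutive times of type 1 after $s$. Then $t'\le2t$, and parts (c) and (a) of Lemma~\ref{lem:step} give
\[B(s,t'-1)\le\max\big(B(s,t-1)-\kappa_1t+3t^{2/3},\ 10\log t\big).\]
At the first time $t_0>s$ of type 1 we have $B(s,t_0-1)\le B(s,s)+4\log s$, by (a). Iterating, we find that for every $t>s$ of type 1,
\begin{equation}\label{eq:iterate}
 B(s,t-1)\le\max\Big(B(s,s)+4\log s-\sum_{\substack{s<r<t\\ r\text{ of type 1}}}(\kappa_1r-3r^{2/3}),\ \ 10\log t\Big).
\end{equation}
Fix $d>d'>\kappa_2/\kappa_1$, and let $t=t(s)$ be the first time of type 1 with $n_t\ge d'n_s$. Then $n_t/n_s\to d'$, and the sum in \eqref{eq:iterate} equals $\kappa_1(d'-1)n_s+o(n_s)$. Since $\kappa_1(d'-1)>\kappa_2-\kappa_1$, Lemma~\ref{lem:backlog} shows that the first entry of the maximum is eventually negative. By part (d),
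\[\bY_s=\psi_{s,t(s)}(\bX_{t(s)},S)\quad\text{for all large }s.\]
Given $n$, take the least $s$ with $n_s\ge n$. Then $n_{t(s)}\le dn$ for large $n$. So, for almost every value of $S$, the sequence $(Y|_n)$ can be read from $X$ with delay $d$.

Inequality \eqref{eq:iterate} holds equally for $B'$, $\kappa_2$ and times of type 2. Fix $d>d'>1$, and let $t(s)$ now be the first time of type 2 with $n_t\ge d'n_s$. Again $n_{t(s)}/n_s\to d'$. The number of times of type 2 between $s$ and $t(s)$ has order $s^{5/6}$, so the sum has order $s^{11/6}$. This eventually exceeds $B'(s,s)+4\log s=O(s^{5/3})$. As before, $(X|_n)$ can be read from $Y$ with delay $d$. Taking countably many values of $d$ proves \eqref{eq:delays} for almost every $z$.

Finally, fix $s$, let $L$ be the number of values of $\bS_s$, and let $t>s$ have type 3. The intervals $J(\,\cdot\mid\bX_{t-1},\bY_{t-1})$ belonging to the values of $\bS_s$ partition $[0,1)$, and $U_t$ is independent of this partition. So the cell of length $1/t$ containing $U_t$ lies inside $J(\bS_s\mid\bX_{t-1},\bY_{t-1})$ with probability at least $1-L/t$. This cell is determined by $M_t$, which equals a function of $(\xi_t,\eta_t)$ with probability $1-O(t^{-2})$. Letting $t\to\infty$, we see that $\bS_s$ is a limit in probability of functions of $(X,Y)$.
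\end{proof}

\section{Implicit equations on self-similar supports}\label{sec:main}

For $\alpha,\beta>0$, let us say that a copula $D$ \emph{factors with exponents $(\alpha,\beta)$} if $D=C_{ef}*C_{ge}$ for some measure-preserving $f,g$ with $\Hol(f)\ge\alpha$ and $\Hol(g)\ge\beta$. Recall that $A$ always has at least two rows and two columns.

\begin{thm}\label{thm:split}
Let $A$ be a nondegenerate transformation matrix.
\begin{enumerate}
\item There is a Borel function $\zeta\colon[0,1]^2\to[0,1]$, uniformly distributed under $\mu_{C_A}$, such that for almost every $z$ the conditional law of $\mu_{C_A}$ given $\zeta=z$ is an invertible copula $D_z$ with support $K_A$. In particular $C_A=\int_0^1D_z\,dz$, and the $D_z$ lie on disjoint graphs. Almost every $D_z$ factors with all exponents in $\Reg(\MI(A))$.
\item In any representation of $C_A$ as a mixture of copulas, almost every component factors with no exponents outside $\Reg(\MI(A))$.
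\end{enumerate}
\end{thm}
\begin{proof}
Exchanging the coordinates if necessary, we may assume $h_1\le h_2$. The mixed-radix expansion identifies the key $S$ of Section~\ref{sec:construction} with a uniform point of $[0,1]$. By Proposition~\ref{prop:read}, this point is a function $\zeta(X,Y)$. Part 1 now follows from Lemma~\ref{lem:margins} and Propositions~\ref{prop:read} and~\ref{prop:factor}. For part 2, almost every component is $A$-typical, so Proposition~\ref{prop:lower} applies.
\end{proof}

\begin{thm}\label{thm:main}
Let $A$ be any transformation matrix, and let $c=\MI(A_*)$.
\begin{enumerate}
\item Let $f,g$ be measure-preserving with $\Hol(f)\ge\alpha>0$ and $\Hol(g)\ge\beta>0$. If some copula with support contained in $K_A$ gives positive mass to $\graph\{f=g\}$, then $(\alpha,\beta)\in\Reg(c)$.
\item There is a copula with support exactly $K_A$ that factors with all exponents in $\Reg(c)$. If $A$ is nondegenerate, it can be taken invertible.
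\end{enumerate}
\end{thm}
\begin{proof}
Part 1 follows from Lemma~\ref{lem:star} and Proposition~\ref{prop:lower}, applied to $A_*$. If $A$ is nondegenerate then so is $A_*$, and part 2 follows from Theorem~\ref{thm:split} applied to $A_*$.

In the remaining case we may assume that each row of $A$ has one nonzero entry. Then $A_*=A$, $c=h_1\le h_2$ and $\Reg(c)=(0,1]\times(0,h_1/h_2]$. Under $C_A$ each digit $X_n$ is a function of $Y_n$. So $X=g(Y)$ for a measure-preserving $g$, and $C_A=C_{ee}*C_{ge}$. Lemma~\ref{lem:holder}, with $W_n=X|_n$ read from $Y$ with delay $1$ and with $r=h_1$, gives $\Hol(g)\ge h_1/h_2$.
\end{proof}

Taking $g=e$ or $f=e$ gives the best regularity of a measure-preserving map whose graph lies in $K_A$.

\begin{cor}\label{cor:maps}
Let $A$ be nondegenerate, with at least one zero entry and with $h_1\le h_2$, and let $c=\MI(A_*)$. If $\phi$ and $\psi$ are measure-preserving, $(x,\phi(x))\in K_A$ for almost every $x$, and $(\psi(y),y)\in K_A$ for almost every $y$, then
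\[
 \Hol(\phi)\le\frac{1-c/h_1}{1-c/h_2}\qquad\text{and}\qquad\Hol(\psi)\le\frac{h_1}{h_2}.
\]
Both bounds are attained by one bijection $\phi$ and its inverse $\psi=\phi^{-1}$, with $C_{e\phi}$ having support $K_A$.
\end{cor}
\begin{proof}
The bounds are the cases $\beta=1$ and $\alpha=1$ of Theorem~\ref{thm:main}(1); the second uses $c>0$. Now let $C_{e\phi}$ be one of the copulas that Proposition~\ref{prop:read} provides for $A_*$. It satisfies \eqref{eq:delays} with $\kappa_i=h_i-c$. Apply Lemma~\ref{lem:holder} to $\phi$ with $W_n=Y|_n$ and $r=h_2$, and to $\phi^{-1}$ with $W_n=X|_n$ and $r=h_1$.
\end{proof}

\begin{exam}\label{exam:thick}
Let
\[A=\begin{bmatrix}1/4&1/4\\ 1/2&0\end{bmatrix},\qquad\text{so that}\quad p=(\tfrac34,\tfrac14),\quad q=(\tfrac12,\tfrac12).\]
The set $K_A$ is a self-affine gasket, defined by the conditions $x_n\le y_n$. The matrix has no block decomposition, and by \cite{Wit} the maximal correlation of $C_A$ is $1/\sqrt3$. So $C_A$ satisfies no implicit equation. Nevertheless, it is a mixture of invertible copulas with the same support.

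Here $A_*=A$, $h_1=2-\frac34\log3\approx0.811$, $h_2=1$ and $c=h_1-\frac12$. The attainable exponents are the pairs in $(0,1]^2$ with
\[\frac1{2h_1\alpha}+\frac{2h_1-1}{2\beta}\ge1 .\]
The optimal bijection has $\Hol(\phi)=1/(h_1(3-2h_1))\approx0.895$ and $\Hol(\phi^{-1})=h_1\approx0.811$.

In terms of digits, $\phi$ turns an i.i.d.\ binary sequence of density $1/4$ into one of density $1/2$ by adding ones. It is therefore a thickening in the sense of \cite{GP}, and it is invertible. Its output can be read from its input with every delay greater than $\kappa_2/\kappa_1=3-2h_1\approx1.377$. No thickening between these densities can be read with a delay less than $3-2h_1$, since Lemma~\ref{lem:holder} would then contradict Corollary~\ref{cor:maps}.
\end{exam}

\begin{exam}
The matrix
\[A=\begin{bmatrix}1/12&0&1/4\\ 0&1/3&0\\ 1/4&0&1/12\end{bmatrix}\]
appears in \cite{Sum}. One of its two blocks has rank two, so the factorization theorem of that paper does not apply to it. Since $h_1=h_2=\log3$, we have $\Reg(\MI(A))=(0,1]^2$. By Theorem~\ref{thm:split}, $C_A$ splits into invertible copulas with support $K_A$, each of which factors with exponents $(1,1)$. In general, \eqref{eq:region} and Theorem~\ref{thm:main} show that the exponents $(1,1)$ are attainable on $K_A$ if and only if $h_1=h_2$ or $A$ has no zero entry.
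\end{exam}

\end{document}
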